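# Learning under Opponent Unawareness in Linear-Quadratic Stochastic Games without Stability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms that share a market often observe the market state and nothing of each other. Chu, Gao and Zhang (2026) showed that such *radically uncoupled* learners reach the feedback Nash equilibrium of a linear-quadratic stochastic game if best responses contract globally and every admissible profile stabilizes the state. Their rate is at best $\tilde O(t^{-1/4})$. We remove both conditions. Under the same information, a test-and-redraw least-squares rule converges almost surely, at a polynomial rate, to a stabilizing feedback Nash equilibrium whenever one exists and every player affects the state. In regular games, which are generic, the rate is $\tilde O(t^{-(1/2-\nu)})$ when exploration noise decays like $t^{-\nu}$. For every $\nu\in[0,1/4]$ this exponent is optimal, even for a centralized learner. The result covers dynamic Cournot competition with sticky prices for any number of firms.

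## 1 Introduction

A firm that hands its decisions to a learning algorithm may know neither the demand it faces nor who its competitors are. Following Foster and Young (2006), a rule that uses no information about other players' actions or payoffs is called radically uncoupled. Whether such rules lead to equilibrium is especially delicate when all players steer one unbounded state.

Chu, Gao and Zhang (2026), henceforth CGZ, gave the first guarantee of this kind for nonzero-sum linear-quadratic (LQ) stochastic games. They assume the following.

- **(H1)** Each best response is unique, independent of the initial state, and continuous in the opponents' strategies.
- **(H2)** The joint best-response map $\Psi$ has a fixed point $K^*$ with $\|\Psi(K)-K^*\|_*\le\zeta\|K-K^*\|_*$ for all admissible $K$, where $\zeta<1$ and $\|\cdot\|_*$ is a weighted norm.
- **(H3)** The closed-loop state matrix has spectral norm below one under every admissible profile.
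- **(H4)** The greedy strategy is uniformly locally Lipschitz in the estimated model.

Their players run $\epsilon$-greedy iterated least squares, with epochs growing by a factor $\lambda$ and exploration noise of order $t^{-\nu_m}$. Their Theorem 1 gives the last-iterate rate $\tilde O(t^{-q})$ with
$$q=\min\Big\{-\frac{\ln\zeta}{\ln\lambda},\ \frac12-\max_m\nu_m,\ \min_m\nu_m\Big\}\le\frac14. \tag{1}$$
In their experiments the algorithm cycles when (H2) fails and can explode when (H3) fails. We ask whether these failures are forced by the information structure, and show that they are not.

### 1.1 A Motivating Application: Cournot Markets with Many Firms

In the discrete-time version of the sticky-price model of Fershtman and Kamien (1987), $M$ firms choose quantities $u^m_t$ and the price follows
$$x_{t+1}=sx_t+(1-s)\Big(a-b\sum_m u^m_t\Big)+\omega_t. \tag{2}$$
Firm $m$ earns $(x_{t+1}-c_m-\frac12u_t^m)u_t^m$ per period. CGZ report a duopoly in which 52% of runs explode, and a four-firm market in which every run cycles. Our result applies to both.

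### 1.2 Our Contributions

We keep the game, the strategy class and the information structure of CGZ. We change the update step: a player keeps her strategy while it passes a statistical test, and otherwise redraws it nearby.

- **Convergence whenever an equilibrium exists.** Theorem 1 assumes none of (H1)–(H4). Equilibria may be multiple, non-isolated or unstable under best responses, and no stabilizing strategy is known in advance. The last iterate converges to a single equilibrium at a polynomial rate.
- **The optimal exponent.** In regular games the exponent is $\frac12-\max_m\nu_m$, so two of the three terms in (1) disappear. Theorem 2 gives a matching lower bound when $\max_m\nu_m\le\frac14$. Regularity is generic (Proposition 1), and it holds in every market (2) whose equilibrium is admissible (Proposition 3).

We also sharpen (1) for the original algorithm (Proposition 2).

### 1.3 Related Work

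**Equilibrium learning in LQ games.** Policy gradient can avoid the equilibria of LQ games (Mazumdar et al., 2020), although it converges in finite-horizon games with enough noise (Hambly et al., 2023). Nortmann et al. (2024) study iterative and data-driven schemes with coordinated data collection. To our knowledge, CGZ is the only earlier convergence rate under the present information structure.

**Learning by testing and random search.** Testing a strategy and redrawing it on rejection is due to Foster and Young (2003, 2006). Germano and Lugosi (2007) shrink the tolerance and localize the search, obtaining almost sure convergence in generic finite games. The idea that one player's experiments unsettle the others appears in Foster and Young (2003) and Young (2009). For finite stochastic games, Yongacoglu et al. (2023) reach approximate equilibria of symmetric games, and Yorulmaz et al. (2026) reach coarse correlated equilibria. Our additions are a coarse-to-fine sweep, which reduces the cost of search to logarithmic factors, and the treatment of an unknown, possibly unstable system.

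**Adaptive control.** Switching controllers until one stabilizes goes back to Mårtensson (1985). Our lower bound uses perturbations that are invisible under optimal play, as in Broder and Rusmevichientong (2012) and Simchowitz and Foster (2020).

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|K\|=\max_m\|K_m\|$ for profiles. We write $\operatorname{spr}$ for the spectral radius, $y^+=\max\{y,0\}$ and $\bar x=(1,x^\top)^\top$. The notation $\tilde O$ hides powers of $\log t$.

Section 2 describes the game and the algorithm, and Section 3 the equilibria. Section 4 states the main results and Section 5 applies them. Section 6 outlines the main proof, and Section 7 concludes. Full proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Setup of LQ Stochastic Games

The state $x_t\in\mathbb R^n$ and controls $u^m_t\in\mathbb R^{d_m}$ satisfy
$$x_{t+1}=A_0+Ax_t+\sum_{m=1}^MB_mu_t^m+\omega_t. \tag{3}$$
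The $\omega_t$ are i.i.d., centered and sub-Gaussian, with covariance $\Sigma_\omega\succ0$. Player $m$ has discount factor $\rho\in(0,1)$ and stage cost $Y_m(x_t,x_{t+1},u^m_t)$, where
$$Y_m(x,y,u)=x^\top Q_mx+y^\top H_mu+u^\top R_mu+x^\top q_m+u^\top r_m,\qquad Q_m\succeq0,\ R_m\succ0. \tag{4}$$
She plays
$$u_t^m=K_{m,t}\bar x_t+\alpha_m(t)v^m_t,\qquad \alpha_m(t)=\bar\alpha_m(1+t)^{-\nu_m},\quad\bar\alpha_m>0. \tag{5}$$
The $v_t^m$ are i.i.d., centered and sub-Gaussian with identity covariance, and all noise sequences are independent. Her strategy $K_{m,t}$ lies in
$$\mathcal K_m=\{[f_m,-F_m]:\|f_m\|\le\kappa_m',\ \|F_m\|\le\kappa_m\},\qquad\kappa_m,\kappa_m'>0.$$
She knows $\rho$, $Y_m$ and $\mathcal K_m$, and sees only the states and her own actions.

Let $\mathcal K=\prod_m\mathcal K_m$. A profile $K$ has closed loop
$$L(K)=[A_0,A]+\sum_mB_mK_m=:[L^0,L^1],$$
and is *stabilizing* if $\operatorname{spr}(L^1)<1$. The margin
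$$\mu(L)=\min_{z\in\mathbb C,\,|z|\ge1}\sigma_{\min}(zI-L^1)$$
is 1-Lipschitz in $L$, and is positive exactly when $\operatorname{spr}(L^1)<1$.

For $\operatorname{spr}(L^1)<\rho^{-1/2}$ there is a unique $V_m(x)=x^\top P_mx+2p_m^\top x$, with $P_m$ symmetric, such that
$$V_m(x)=Y_m(x,L\bar x,K_m\bar x)+\rho V_m(L\bar x)+\text{const}. \tag{6}$$
Indeed, (6) is a triangular linear system with invertible diagonal blocks $P\mapsto P-\rho L^{1\top}PL^1$ and $I-\rho L^{1\top}$. Define
$$\begin{aligned}E_m&=(R_m+\tfrac12B_m^\top H_m)K_m+(\tfrac12H_m^\top+\rho B_m^\top P_m)L+[\tfrac12r_m+\rho B_m^\top p_m,\ 0],\\ G_m&=R_m+\tfrac12(B_m^\top H_m+H_m^\top B_m)+\rho B_m^\top P_mB_m.\end{aligned}\tag{7}$$
Adding $h$ to player $m$'s control for one period at state $x$ changes her expected discounted cost by $2h^\top E_m\bar x+h^\top G_mh$. Both matrices are rational functions of $(K_m,B_m,L)$ that she knows.

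### 2.2 Radically Uncoupled Test-and-Redraw Algorithm

**Update schedule.** Epoch $k=1,2,\dots$ consists of levels $\ell=1,\dots,k$, each lasting $16^k$ steps. Level $\ell$ has $N$ blocks of length $\tau$, a tolerance $\epsilon$ and a resolution $\sigma$:
$$N=2^{k-\ell},\qquad \tau=8^k2^\ell,\qquad\epsilon=4^{-\ell},\qquad\sigma=\epsilon/N,\qquad\text{so that }\tau\sigma^2=N. \tag{8}$$
Players may delay these nominal block boundaries privately (Condition 1). Each player holds one strategy per block.

**Estimation.** A player's *window* $W$ is the middle third of her block. On each window she computes
$$\hat L=\Big(\sum_{t\in W}x_{t+1}\bar x_t^\top\Big)\Big(I+\sum_{t\in W}\bar x_t\bar x_t^\top\Big)^{-1}. \tag{9}$$
Let $W_m$ be the union of her last $N/2$ windows in level 1. For the rest of the epoch she uses
$$\hat B_m=\frac1{|W_m|}\sum_{t\in W_m}\frac{x_{t+1}(v_t^m)^\top}{\alpha_m(t)}, \tag{10}$$
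with $\hat B_m=0$ if $W_m$ is empty.

**Backup.** Nominal epoch $k$ is also cut into *slots* of length $2^k$. A slot that starts with $\|x\|>2^k$ is a *backup slot*. During it, player $m$ plays a backup strategy in place of the one she holds. She reuses her last backup if the preceding slot was a backup slot over which $\|x\|$ was at least halved. Otherwise she draws a new one uniformly from $\mathcal K_m$.

A window is *calm* if it meets no backup slot and $\|x_t\|\le N^{1/8}$ throughout it.

**Testing and redrawing.** Define the residual
$$\mathcal R^k_m(K_m,B_m,L)=\max\Big\{1-k\mu(L),\ \min\big\{1,\ \|E_m\|+(-\lambda_{\min}(G_m))^+\big\}\Big\}, \tag{11}$$
with value 1 if $\mu(L)=0$. In level 1 the player uses $(1-k\mu(L))^+$ instead, which does not involve $B_m$.

Her *anchor* is the strategy she holds at the start of the level. Fix a design parameter $\chi\in(0,1]$, for example $\chi=\frac12$, and put $\varphi(y)=y\min\{1,y/\chi\}$. To *redraw*, she picks one of the radii
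$$k\epsilon\qquad\text{and}\qquad\varrho_{k,\ell}=k\,4^{-k\varphi(\ell/k)}\ge k\epsilon \tag{12}$$
with equal probability. She then samples uniformly from the points of $\mathcal K_m$ within that distance of her anchor.

> **Algorithm 1 (player $m$).** Start from any $K_m\in\mathcal K_m$. Play (5) with the held strategy, or with the backup during backup slots. After block $j<N$ of a level, compute $\hat L_j$ by (9), and redraw if any of the following holds:
>
> (a) the window is not calm, or her residual at $(K_m,\hat B_m,\hat L_j)$ exceeds $\epsilon+j\sigma$;
>
> (b) $j\ge2$, she did not redraw after block $j-1$, and $\|\hat L_j-\hat L_{j-1}\|>\sigma$;
>
> (c) $j\ge2$, she redrew after block $j-1$, and a private fair coin shows heads.
>
> Otherwise, and always after block $N$, keep the held strategy.

Test (a) checks the player's own optimality, and test (b) checks whether her environment has changed. Nothing in the rule depends on the number, dimensions or costs of other players.

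## 3 Feedback Nash Equilibrium under Complete Information

Let $J_m(K;x)$ be player $m$'s expected discounted cost from $x_0=x$ under $K$, without exploration.

**Definition 1.** A stabilizing $K\in\mathcal K$ is a *stabilizing feedback Nash equilibrium* if $J_m(K;x)\le J_m(K_m',K_{-m};x)$ for all $m$, all $x$, and all $K_m'\in\mathcal K_m$ such that $(K_m',K_{-m})$ is stabilizing. The set of these equilibria is $\mathcal N$.

Under (H3) every profile is stabilizing, so this is the equilibrium notion of CGZ.

**Lemma 1.** *A stabilizing $K\in\mathcal K$ belongs to $\mathcal N$ if and only if $E_m(K)=0$ and $G_m(K)\succeq0$ for all $m$.*

This holds even on the boundary of $\mathcal K$, because optimality is required from every initial state.

**Definition 2.** The game is *regular* if $\mathcal N$ is finite and, for some $C$, $\operatorname{dist}(K,\mathcal N)\le C\max_m\|E_m(K)\|$ for all $K\in\mathcal K$ near $\mathcal N$.

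**Proposition 1.**

*(a) Fix $\rho$ and $(B_m,H_m,R_m,r_m)_m$ with every $R_m+\frac12B_m^\top H_m$ invertible. Then the game is regular for Lebesgue-almost every $(A_0,A,(Q_m,q_m)_m)$.*

*(b) Suppose (H1)–(H3) hold, and each $m$ satisfies at least one of $H_m=0$, $d_m=1$, $\|f_m^*\|<\kappa_m'$ and $\|F_m^*\|<\kappa_m$. Then the game is regular.*

Part (b) includes every case in which CGZ verify their hypotheses.

## 4 Main Convergence Result

**Assumption 1.** $\mathcal N\neq\emptyset$, and $B_m\ne0$ for every $m$.

The first part is necessary for convergence to $\mathcal N$, and follows from (H1) and (H3) by Brouwer's theorem. The second says that every player affects the state.

**Condition 1.** Each $\nu_m$ lies in $[0,(1-\chi)/2]$. Player $m$ delays each nominal block boundary $t$ by an integer in $[0,\bar\tau t^{2/3}]$, for a constant $\bar\tau$, keeping the boundaries in order. The delays may be random, independently of all other randomness.

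Any exponents below $\frac12$ are allowed if $\chi$ is small. In CGZ, the players' update times differ by only $O(\log t)$. Write $\bar\nu=\max_m\nu_m$, and let $K_t$ be the profile actually played at time $t$, including backups.

**Theorem 1.** *Suppose all players run Algorithm 1, and Assumption 1 and Condition 1 hold.*

*(a) Almost surely, $K_t$ converges to a possibly random $K_\infty\in\mathcal N$. There are constants $q>0$ and $C<\infty$ such that for every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge C\log^C(e/\delta)$,*
$$\|K_t-K_\infty\|\le C\log^C(t/\delta)\,t^{-q},\qquad\|x_t\|\le C\log^C(t/\delta). \tag{13}$$

*(b) If the game is regular, (13) holds with $q=\frac12-\bar\nu$. In particular, $\|K_t-K_\infty\|=\tilde O(t^{-(1/2-\bar\nu)})$ almost surely.*

*Under (H3), the same conclusions hold with the backup step omitted.*

For a common exponent $\nu<\frac14$, (1) gives at most $\nu$, whereas part (b) gives $\frac12-\nu$. With constant exploration the strategy parameters converge at rate $\tilde O(t^{-1/2})$. At $\nu=\frac14$ the rate is $\tilde O(t^{-1/4})$, however unstable the best responses are.

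These comparisons concern powers of $t$. Our logarithmic powers depend on the game and are larger than those of CGZ, and our constants grow at least exponentially with the dimension of $\mathcal K$. A game that satisfies (H1)–(H4) but not the extra requirement of Proposition 1(b) may be covered only by part (a).

**Theorem 2.** *Fix $M$ and exploration schedules with $0\le\bar\nu\le\frac14$. There is a family of regular games, indexed by $\vartheta\in[1,2]$, that satisfy Assumption 1 and (H3), have unique equilibria $K^*(\vartheta)$, and have the following property. Let any measurable randomized rule choose $K_t\in\mathcal K$ in (5) from the past observations of all players, and let $q>\frac12-\bar\nu$. Then the set of $\vartheta$ for which $\|K_t-K^*(\vartheta)\|=O(t^{-q})$ almost surely has Lebesgue measure zero.*

Thus, in this range, unawareness of opponents costs nothing in the worst-case exponent. Part of the gain over (1) is available without changing the algorithm.

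**Proposition 2.** *Under the hypotheses of Theorem 1 of CGZ, suppose $K^*$ is interior to $\mathcal K$. Then their algorithm converges almost surely at rate $\tilde O(t^{-q})$ with $q=\min\{-\ln\zeta/\ln\lambda,\ \frac12-\bar\nu\}$.*

## 5 Application: Dynamic Cournot Competition with Sticky Prices

Put $\beta=(1-s)b$. Market (2) has $A_0=(1-s)a$, $A=s$, $B_m=-\beta$ and $Y_m(x,y,u)=\frac12u^2-yu+c_mu$.

**Proposition 3.** *For all $M\ge1$, $s,\rho\in(0,1)$ and $a,b,c_m>0$, the equations $E_m(K)=0$, $1\le m\le M$, have exactly one stabilizing solution $K^*$ among all affine profiles. It satisfies $|F_m^*|<s/(M\beta)$. If $K^*\in\mathcal K$, then $\mathcal N=\{K^*\}$ and the game is regular.*

Whenever the production limits admit $K^*$, Algorithm 1 therefore converges to it at rate $\tilde O(t^{-(1/2-\bar\nu)})$.

The two markets of Section 1.1 have $a=40$, $b=2$, $s=0.2$, $c_m\le20$ and $\sum_mc_m\le60$. In both, $|F_m^*|<1/16$ and $|f^*_m|\le128$ (Appendix C). Their limits satisfy $\kappa_m\ge0.12$ and $\kappa_m'\ge500$, so both are covered.

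## 6 Sketched Proof of Theorem 1

**Step 1: Estimation.** The backup brings a large state down in a small fraction of a block. Level 1 then finds a stable profile, on which each player estimates $B_m$ to accuracy $\tilde O(t^{-(1/2-\bar\nu)})$. Estimating $L$ needs no exploration.

**Step 2: Settling a level.** One player's redraw typically changes $L$, so test (b) makes the others redraw. Test (c) lets her join them, and all may then land near one equilibrium. The threshold in (a) rises by $\sigma$ per block, so a profile accepted by everyone stays accepted.

**Step 3: From coarse to fine.** In a regular game each level starts within $O(\epsilon)$ of $\mathcal N$. A joint redraw at radius $k\epsilon$ therefore succeeds with probability at least $k^{-C}$. In other games, the wider radius and a Łojasiewicz inequality give success on a fixed fraction of the levels.

**Step 4: The last iterate.** An epoch inherits an accurate profile, so nobody moves during its coarse levels. The radii of the remaining levels are summable over epochs.

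## 7 Conclusion

Radically uncoupled players can learn a stabilizing equilibrium of an LQ game without any stability condition on best responses, and generically at the optimal exponent. As in CGZ, all players follow the same rule and nominal schedule. We leave open the case of unrelated schedules, the best exponent in non-regular games, and whether practical constants can be achieved.

## Appendix A. Proof of Theorem 1

We condition on the delays. Constants $c,C>0$ may change between lines. They depend on the game, the noise laws, $x_0$ and the algorithm's parameters, but not on $k,\ell,t,\delta$ or the delays. Fix $\delta$ and put
$$\Lambda=\Lambda_k=k+\log(e/\delta),\qquad D=(1+n)\sum_md_m.$$
Epoch $k$ starts at time $t_k$. For $k\ge2$ its times satisfy $16^{k-1}\le t\le2k16^k$.

An epoch is *late* if $k\ge k_0=\lceil C_0(1+\log\log(e/\delta))\rceil$. We enlarge $C_0$ finitely many times. This lets us assume, for late epochs, that $k$ exceeds any given constant and that $\Lambda_k^C\le2^{ck}$ for any given $c,C$.

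In a late epoch the delays are at most $7^k$, while $\tau\ge8^k$. Every window therefore has at least $\tau/4$ points and lies in the central half of its nominal block. On that half, all players hold their strategies for that block.

A level of a late epoch is *reliable* if
$$\ell\le\ell_k:=\lfloor(1-2\bar\nu)k-(40+2D)\log_2\Lambda\rfloor.$$
On reliable levels,
$$N\ge\Lambda^{40+2D},\qquad\epsilon\ge\Lambda^{80}\,4^{-(1-2\bar\nu)k}. \tag{A.1}$$

### A.1 Properties of the residual

Let $\mathcal R^k(K)=\max_m\mathcal R_m^k(K_m,B_m,L(K))$. By Lemma 1, its zero set in $\mathcal K$ is
$$\mathcal N_k=\{K\in\mathcal N:\mu(L(K))\ge1/k\}.$$
These sets increase with $k$ and are nonempty for large $k$.

We use four standard facts (Bochnak et al., 1998):

- First-order definitions preserve semialgebraicity.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- Near $0^+$ or $+\infty$, a semialgebraic function of one variable $y$ vanishes identically or is asymptotic to a nonzero multiple of a power of $y$.
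- A discrete semialgebraic set is finite.

**Lemma 2.** *Both residuals used by the algorithm are $Ck$-Lipschitz in $(K_m,B_m,L)$ on any fixed ball. There is $\theta\in(0,1]$ such that, for all large $k$ and all $K\in\mathcal K$,*
$$\operatorname{dist}(K,\mathcal N_k)\le k^C\,\mathcal R^k(K)^\theta.$$

*Proof.* The maps $E_m,G_m$ are smooth on a neighborhood of the closed set $\{\operatorname{spr}(L^1)\le1\}$, so their derivatives are bounded on its intersection with the ball. Each residual is continuous, equals 1 on $\{\mu=0\}$, and is locally $Ck$-Lipschitz elsewhere. Restricting to segments gives the first claim.

For the second, treat $k$ as a large real number. For $y\in(0,1]$ put
$$h(k,y)=\max\{\operatorname{dist}(K,\mathcal N_k):K\in\mathcal K,\ \mathcal R^k(K)\le y\}.$$
This function is bounded and semialgebraic, and $h(k,0^+)=0$ by compactness. Let $\Pi(k,y,h)$ be a nonzero polynomial, of degree $d$, that vanishes on its graph. For large $k$, $\Pi(k,\cdot,\cdot)\not\equiv0$.

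If $h(k,\cdot)$ does not vanish near 0, then $h(k,y)\sim c\,y^s$ for some $c,s>0$ depending on $k$. Two distinct monomials $y^ih^j$ and $y^{i'}h^{j'}$ of $\Pi(k,\cdot,\cdot)$ must then have the same order. So $i+sj=i'+sj'$, and $s\ge1/d$.

With $\theta=1/d$, it follows that $\sup_yh(k,y)y^{-\theta}$ is finite for all large $k$. It is semialgebraic in $k$, hence at most $k^C$ for large $k$. ∎

### A.2 Concentration and state bounds

Write $x_{t+1}=L(K_t)\bar x_t+w_t$ with $w_t=\omega_t+\sum_m\alpha_m(t)B_mv_t^m$. Let $\mathcal F_t$ be generated by the noises before time $t$ and all random seeds for redraws, coins and backups. Then $x_t$ and $K_t$ are $\mathcal F_t$-measurable. The noise $w_t$ is independent of $\mathcal F_t$, is uniformly sub-Gaussian, and has covariance at least $\Sigma_\omega$.

If martingale differences $\xi_1,\dots,\xi_h$ conditionally satisfy $\mathbb E\,e^{|\xi_i|/b}\le2$, then
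$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>3bz\sqrt h\Big)\le2e^{-z}\qquad(z\ge1). \tag{A.2}$$
This is Chernoff's bound at $y=1/(2b\sqrt h)$, using $\mathbb E\,e^{y\xi_i}\le e^{2y^2b^2}$ for $|y|\le1/(2b)$.

Let $2\gamma_0$ be the margin of some equilibrium, and let $U=\{K\in\mathcal K:\mu(L(K))\ge\gamma_0\}$. This set has positive volume. All players draw backups at the same times, so the successive joint draws are i.i.d. uniform on $\mathcal K$.

Consider the following events, with $X=N^{1/8}$.

- **(G1)** $\|w_t\|\le C\Lambda_k$ for all $t<t_{k+1}$.
- **(G2)** Among the first $t_{k+1}$ joint backup draws, no $C\Lambda_k$ consecutive ones all miss $U$.
- **(G3)** For every interval $W$ in a nominal block of epoch $k$, both of the following have norm at most $CX\Lambda\sqrt\tau$:
$$\sum_{t\in W}\mathbf 1_{\|x_t\|\le X}\,w_t\bar x_t^\top,\qquad\sum_{t\in W}\mathbf 1_{\|x_t\|\le X}\big(\bar x_{t+1}\bar x_{t+1}^\top-\mathbb E[\bar x_{t+1}\bar x_{t+1}^\top\mid\mathcal F_t]\big).$$
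- **(G4)** For every $m$,
$$\Big\|\sum_{t\in W_m}\mathbf 1_{\|x_t\|\le\Lambda^5}\Big(\frac{x_{t+1}(v_t^m)^\top}{\alpha_m(t)}-B_m\Big)\Big\|\le C\Lambda^6(k16^k)^{\bar\nu}\sqrt{|W_m|}.$$

For (G3) and (G4), apply (A.2) entrywise with $b=CX$ and $b=C\Lambda^5(k16^k)^{\bar\nu}$ respectively. Epoch $k$ involves at most $e^{Ck}$ individual events. With large constants in (G1)–(G4), each fails with probability at most $e^{-C'\Lambda_k}$, where $C'$ is as large as we wish.

So with probability at least $1-\delta/2$, (G1)–(G2) hold for all $k$ and (G3)–(G4) hold for all late $k$. Lemmas 3–5 are deterministic statements on this event.

**Lemma 3.** *Let $\mu(L)\ge\gamma>0$, and suppose $\|L(K_t)-L\|\le\gamma^3/4$ for $s\le t<s+j\le t_{k+1}$. Then*
$$\|x_{s+j}\|\le\gamma^{-1}(1-\gamma^2/4)^j\|x_s\|+C\gamma^{-3}\Lambda_k.$$

*Proof.* Put $|v|^2=\sum_{i\ge0}\|(L^1)^iv\|^2$. Parseval's identity for $(zI-L^1)^{-1}v$ on the unit circle gives $\|v\|\le|v|\le\|v\|/\gamma$. Hence $|L^1v|^2=|v|^2-\|v\|^2\le(1-\gamma^2)|v|^2$, and so $|L^1(K_t)v|\le(1-\gamma^2/4)|v|$. Now iterate $|x_{t+1}|\le(1-\gamma^2/4)|x_t|+C\Lambda_k/\gamma$. ∎

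**Lemma 4.** *Within a late epoch $k$, a run of consecutive backup slots lasts at most $C\Lambda4^k$ steps. If the profile held in a block has margin at least $1/(4k)$, then the central half of the block meets no backup slot, and $\|x_t\|\le\Lambda^5$ there.*

*Proof.* By Lemma 3 with $\gamma=\gamma_0$, there is $k'=O(1+\log\log(e/\delta))$ such that, from epoch $k'$ on, a backup in $U$ always halves $\|x\|$ over its slot. Enlarge $C_0$ so that $t_{k'}\le2^k$ for late $k$.

By (G1), one step multiplies $\|x\|+\Lambda_k$ by at most a constant. Take a run meeting epoch $k$, and keep only its slots in epochs $k',\dots,k$. The first kept slot either starts at $t_{k'}$ or follows a slot that started with $\|x\|\le2^k$. In both cases it starts with $\log_2\|x\|\le C2^k$.

Within a run, each draw is kept until its first non-halving slot. The non-halving slots thus use consecutive draws, all outside $U$, so by (G2) there are at most $C\Lambda$ of them. Each raises $\log_2\|x\|$ by at most $C2^k$. Every other slot lowers it by at least 1, and it is positive at the start of each backup slot. The run therefore has at most $C\Lambda2^k$ kept slots, which proves the first claim.

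In the given block, all players hold the block's profile after $7^k$ steps. A non-backup slot starts within $C\Lambda4^k$ further steps, at a time $s$ with $\|x_s\|\le2^k$. For $\gamma=1/(4k)$ and $j\ge2^k$, the bound in Lemma 3 is at most $1+Ck^3\Lambda\le\Lambda^5\le2^k$. By induction over slots, the rest of the nominal block has no backup, and $\|x_t\|\le\Lambda^5$ there from time $s+2^k$ on. Finally, $7^k+C\Lambda4^k\le\tau/4$. ∎

Under (H3) and without backups, (G1) gives $\|x_t\|\le C\Lambda$ directly, so Lemma 4 still holds.

### A.3 Estimation error

**Lemma 5.**

*(a) If a window of a reliable level is calm and its block has profile $K$, then $\|\hat L-L(K)\|\le C\Lambda^{-4}\sigma$.*

*(b) If the last $N/2$ blocks of level 1 of a late epoch have margin at least $1/(4k)$, then $\|\hat B_m-B_m\|\le C\Lambda^74^{-(1-2\bar\nu)k}$.*

*Proof.* (a) For $t\in W$, the vector $y=L(K)\bar x_t$ has norm at most $CX$. Therefore
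$$\mathbb E[\bar x_{t+1}\bar x_{t+1}^\top\mid\mathcal F_t]\succeq\begin{pmatrix}1&0\\y&I\end{pmatrix}\begin{pmatrix}1&0\\0&\Sigma_\omega\end{pmatrix}\begin{pmatrix}1&0\\y&I\end{pmatrix}^{\!\top}\succeq cX^{-2}I.$$
Let $\Gamma=I+\sum_{t\in W}\bar x_t\bar x_t^\top$. Applying (G3) to $W$ without its last point gives
$$\lambda_{\min}(\Gamma)\ge c\tau X^{-2}-CX\Lambda\sqrt\tau\ge\tfrac c2\tau X^{-2},$$
because $\sqrt\tau/X^3\ge N^{1/8}\ge\Lambda^5$. Since $\hat L-L(K)=(\sum_Ww_t\bar x_t^\top-L(K))\Gamma^{-1}$, (G3) and (8) yield
$$\|\hat L-L(K)\|\le CX^3\Lambda/\sqrt\tau=C\Lambda N^{-1/8}\sigma\le C\Lambda^{-4}\sigma.$$

(b) By Lemma 4, all indicators in (G4) equal one. Also $|W_m|\ge16^k/8$. ∎

### A.4 Settling of a level

A level *settles* if its profile is constant from block $N/2$ on and has true residual at most $3\epsilon$. Here the residual is $\mathcal R^k$ for $\ell\ge2$, and $(1-k\mu)^+\le\mathcal R^k$ for $\ell=1$.

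**Lemma 6.** *With probability at least $1-\delta$, the event of Section A.2 holds and every reliable level satisfies the following, where $\check K$ is its anchor profile.*

*(i) If $\mathcal R^k(\check K)\le\epsilon/2$, nobody redraws during the level.*

*(ii) The level settles if one of the two radii $\varrho$ in (12) satisfies*
$$\operatorname{dist}(\check K,\mathcal N_k)\le\varrho\qquad\text{and}\qquad N\Big(\frac{\epsilon}{k\varrho}\Big)^D\ge\Lambda^2. \tag{A.3}$$

*Proof.* For $\ell\ge2$ we assume for now the bound of Lemma 5(b); Step 4 removes this assumption. Let $K^j$ be the profile of block $j$, and let $S_j$ be the set of players who redraw after it. Lemmas 2, 4 and 5 and (A.1) give three facts:

- A block whose true residual is at most $3/4$ has margin at least $1/(4k)$, so all its windows are calm.
- On a calm window, $\|\hat L_j-L(K^j)\|\le\sigma/2$, and the tested residual is within $\sigma/2$ of the residual at $(K_m^j,\hat B_m,L(K^j))$.
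- The latter is within $\epsilon/4$ of player $m$'s true residual.

**Step 1: Acceptance is permanent.** Suppose $S_j=\emptyset$. The true residual of $K^j$ is then at most $\epsilon+j\sigma+\sigma/2+\epsilon/4\le3\epsilon\le3/4$. Block $j+1$ has the same profile, so its windows are calm. Each player's estimate of $L$ and her tested residual change by at most $\sigma$, while her threshold rises by $\sigma$. Test (c) is inactive. By induction, nobody redraws again in this level.

If $\mathcal R^k(\check K)\le\epsilon/2$, the three facts give $S_1=\emptyset$. This proves (i).

**Step 2: A route to acceptance.** Give each player, for each $j$, a proposal $Z_m^j$ from her redraw distribution and a coin, to be used after block $j$ if needed. Call an odd $j\le N/2-2$ *successful* if all of the following hold:

1. $S_j=\emptyset$, or $\|L(K^{j+1})-L(K^j)\|>2\sigma$;
2. all coins of index $j+1$ show heads;
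3. $\mathcal R^k(Z^{j+1})\le\epsilon/2$;
4. all coins of index $j+2$ show tails.

Let $j$ be successful with $S_j\ne\emptyset$. After block $j+1$, the players in $S_j$ redraw by (c). Any other player had a calm window in block $j$. She redraws by (a) if her next window is not calm, and by (b) if it is. Thus $K^{j+2}=Z^{j+1}$.

After block $j+2$, test (a) passes by property 3, test (b) is inactive, and test (c) passes by property 4. So $S_{j+2}=\emptyset$. By Step 1, one successful index makes the level settle.

**Step 3: Probability of success.** This step does not condition on (G1)–(G4). Let $\mathcal G_j$ be generated by all noises, all backup draws, the randomization of earlier levels, the proposals of index below $j$, and the coins of index at most $j$. All windows of block $j$ close before any proposal of index $j$ is played. Hence $\check K$, $K^j$ and $S_j$ are $\mathcal G_j$-measurable. Properties 1–4 are conditionally independent given $\mathcal G_j$, and are $\mathcal G_{j+2}$-measurable.

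Properties 2 and 4 each have probability $2^{-M}$.

For property 1, suppose $S_j\neq\emptyset$, fix $m\in S_j$, and condition on the other proposals. Failure confines $B_mZ_m^j$ to a ball of radius $2\sigma$. It therefore confines $Z_m^j$ to a slab of width $4\sigma/\|B_m\|$. Given its radius $r\ge\epsilon$, the proposal is uniform on a convex set that has diameter at most $C\min\{r,1\}$ and contains a ball of radius $c\min\{r,1\}$. So failure has probability at most $C\sigma/\epsilon=C/N\le\frac12$.

For property 3, assume (A.3) and take $K^\circ\in\mathcal N_k$ within $\varrho$ of $\check K$. By Lemma 2 it suffices that $\|Z^{j+1}-K^\circ\|\le\eta:=c\epsilon/k$. Player $m$'s sampling set at radius $\varrho$ is convex, contains $K_m^\circ$, and has diameter at most $2\varrho$. Its homothetic copy with center $K^\circ_m$ and ratio $\eta/(2\varrho)$ lies inside it and within $\eta$ of $K_m^\circ$. Property 3 thus has probability at least $2^{-M}(\eta/(2\varrho))^D$.

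There are at least $N/8$ indices to try. The probability that (A.3) holds and no index is successful is therefore at most $2e^{-c\Lambda^2}$. Summing over all levels of late epochs gives at most $\delta/2$.

**Step 4: The estimate of $B_m$.** Level 1 is reliable and does not use $\hat B_m$. It satisfies (A.3), since $\operatorname{diam}\mathcal K\le k/4\le\varrho_{k,1}\le k$ and $N=2^{k-1}$. It therefore settles at a profile with margin at least $1/(4k)$. Lemma 5(b) then supplies the bound assumed for the other levels. ∎

### A.5 Proof of Theorem 1

Work on the event of Lemma 6, and let $K^{[k]}$ be the first anchor profile of epoch $k$. Since $\varphi$ is increasing and 2-Lipschitz, for fixed $y>0$,
$$\ell\ge yk-C\log\Lambda\quad\Longrightarrow\quad\varrho_{k,\ell}\le\Lambda^{C'}4^{-\varphi(y)k}. \tag{A.4}$$

**Step 1: Every late epoch ends near equilibrium.** Put $a_0=\min\{\theta\chi/2,\ 1/(4D+2)\}$. Since $a_0\le(1-2\bar\nu)/2$, the levels $\ell\le a_0k$ are reliable. With $\varrho=\varrho_{k,\ell}\le k$, they satisfy
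$$N\Big(\frac\epsilon{k\varrho}\Big)^D\ge2^{k/2}k^{-2D}\ge\Lambda^2.$$

We show by induction that they settle. If $\ell\le\sqrt k$, then $\varrho_{k,\ell}\ge k4^{-1/\chi}\ge\operatorname{diam}\mathcal K$, so (A.3) holds. If $\sqrt k<\ell\le a_0k$, the preceding level leaves $\mathcal R^k(\check K)\le12\epsilon$. Lemma 2 and $\ell/(\chi k)\le\theta/2$ then give
$$\operatorname{dist}(\check K,\mathcal N_k)\le k^C(12\epsilon)^\theta\le\epsilon^{\theta/2}\le\varrho_{k,\ell}, \tag{A.5}$$
so (A.3) holds again.

In a regular game, $\mathcal N_k=\mathcal N$ for large $k$, and the induction continues through $a_0k<\ell\le\ell_k$. The anchor has $\mathcal R^k(\check K)\le12\epsilon\le12\cdot4^{-a_0k}$, so Lemma 2 places it in the neighborhood of Definition 2. Hence
$$\operatorname{dist}(\check K,\mathcal N_k)\le12C\epsilon\le k\epsilon. \tag{A.6}$$
Also $Nk^{-2D}\ge\Lambda^2$ by (A.1). So (A.3) holds with $\varrho=k\epsilon$.

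Set $(a_1,\ell^*)=(a_0,\lfloor a_0k\rfloor)$ in general, and $(a_1,\ell^*)=(1-2\bar\nu,\ell_k)$ in the regular case. Put $a_2=\varphi(a_1)$ and $a_3=\varphi(a_2)$, so that $0<a_3\le a_2\le1-2\bar\nu$. In the regular case $a_1\ge\chi$, and hence $a_3=1-2\bar\nu$.

The estimates (A.5) and (A.6) also apply to the final profile of level $\ell^*$. That profile is therefore within $\varrho_{k,\ell^*}$ of $\mathcal N_k$. Each remaining level moves the profile by at most $\varrho_{k,\ell^*}$, whatever its tests show. By (A.4),
$$\operatorname{dist}(K^{[k+1]},\mathcal N_k)\le k\varrho_{k,\ell^*}\le\Lambda^C4^{-a_2k}. \tag{A.7}$$

**Step 2: Later epochs move little.** Let $k>k_0$. By (A.7), the inclusion $\mathcal N_{k-1}\subseteq\mathcal N_k$ and Lemma 2, we have $\mathcal R^k(K^{[k]})\le\Lambda^C4^{-a_2k}$.

For large $C'$, every level $\ell\le a_2k-C'\log\Lambda$ is reliable and has $\mathcal R^k(K^{[k]})\le\epsilon/2$. By Lemma 6(i), nobody redraws in these levels. Applying (A.4) to the other levels shows that every profile held during epoch $k$ is within
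$$e_k:=\Lambda_k^C4^{-a_3k}$$
of $K^{[k]}$. The bound holds player by player, so it also covers times at which players are in different blocks.

**Step 3: The limit.** Since $\Lambda_i\le(1+i-k)\Lambda_k$ for $i\ge k$, we have $\sum_{i\ge k}e_i\le Ce_k$. The held profiles therefore converge to some $K_\infty\in\mathcal K$, and are within $Ce_k$ of it during epoch $k$.

By (A.7), $\operatorname{dist}(K_\infty,\mathcal N_k)\le Ce_k$. Hence $\mu(L(K_\infty))\ge1/(2k)$ for all $k>k_0$. So $K_\infty$ is stabilizing and is a limit of equilibria. Lemma 1 and continuity give $K_\infty\in\mathcal N$.

**Step 4: Backups stop.** In each epoch $k>k_0$, all held profiles satisfy the hypothesis of Lemma 3 with $L=L(K_\infty)$ and $\gamma=1/(4k)$. A non-backup slot therefore ends with $\|x\|\le\Lambda^5\le2^k$, and is followed by another non-backup slot.

By Lemma 4, epoch $k_0+1$ contains a non-backup slot. So from time $t_{k_0+2}\le C\log^C(e/\delta)$ on, $K_t$ is the held profile, and Lemma 3 gives $\|x_t\|\le C\Lambda^6$.

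Put $q=a_3/2$. In epoch $k$ we have $4^{-a_3k}\le(2k/t)^q$ and $\Lambda_k\le C\log(t/\delta)$. This proves (13), with $q=\frac12-\bar\nu$ in the regular case. The algorithm does not depend on $\delta$, so letting $\delta\to0$ gives the almost sure statements. ∎

## Appendix B. Proofs of the Other Results in Sections 3 and 4

### B.1 Proof of Lemma 1

Let $K$ and $K'=(K_m+\Delta,K_{-m})$ be stabilizing. We have $J_m(K;x)=V_m(x)+\text{const}$. Summing the one-period cost changes along the trajectory of $K'$ gives the cost-difference identity (compare Fazel et al., 2018)
$$J_m(K';x)-J_m(K;x)=\operatorname{tr}\big[(2\Delta^\top E_m+\Delta^\top G_m\Delta)\,\Sigma_x(K')\big]. \tag{B.1}$$
Here $E_m,G_m$ are evaluated at $K$, and $\Sigma_x(K')=\sum_t\rho^t\,\mathbb E[\bar x_t\bar x_t^\top]\succ0$. This proves sufficiency.

Conversely, let $K\in\mathcal N$. Stability is an open condition, so $\operatorname{tr}[\Delta^\top E_m\Sigma_x(K)]\ge0$ for all $x$ and all $\Delta\in\mathcal K_m-K_m$. The first column of $\Sigma_x(K)$ is $((1-\rho)^{-1},y^\top)^\top$, where $y=(I-\rho L^1)^{-1}x+\text{const}$ ranges over $\mathbb R^n$. Write $E_m=[e,E^1]$.

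Taking $\Delta=[h,0]$ gives $h^\top(e/(1-\rho)+E^1y)\ge0$ for all $y$, so $h^\top E^1=0$. The admissible $h$ form a set with nonempty interior, so $E^1=0$. Taking $\Delta=[0,\Delta^1]$ then gives $e^\top\Delta^1y\ge0$ for all $y$, and in the same way $e=0$.

Finally, $\Delta=[h,0]$ does not affect stability, so (B.1) gives $h^\top G_mh\ge0$ whenever $\|f_m+h\|\le\kappa_m'$. Real multiples of such $h$ are dense in $\mathbb R^{d_m}$. Hence $G_m\succeq0$. ∎

### B.2 Proof of Proposition 1

Suppose the Jacobian of $E=(E_m)_m$ is invertible at every point of $\mathcal N$. Then $\mathcal N$ is discrete and semialgebraic, hence finite, and the inverse function theorem gives regularity. We use this criterion below.

(a) We apply Sard's theorem in the manner of Debreu (1970). Treat $y=(L,(P_m,p_m)_m)$ as a free variable, and let $y(K)$ be its actual value at $K$. By (7),
$$E_m(K)=(R_m+\tfrac12B_m^\top H_m)\big(K_m-\Phi_m(y(K))\big)$$
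for a polynomial map $\Phi$ that depends only on the fixed data.

Solving the definition of $L$ and (6) for the remaining data gives a polynomial map $\mathcal D$, again depending only on the fixed data, with
$$\mathcal D(K,y(K))=(A_0,A,(Q_m,q_m)_m)\quad\text{for all stabilizing }K. \tag{B.2}$$
The map $y\mapsto\mathcal D(\Phi(y),y)$ acts between spaces of equal dimension. By Sard's theorem, almost every value of the remaining data is a regular value of this map.

For such data, suppose $E(K)=0$ and $DE(K)\dot K=0$. Put $\dot y=Dy(K)\dot K$, so that $\dot K=D\Phi\,\dot y$. Differentiating (B.2) gives $(\mathcal D_KD\Phi+\mathcal D_y)\dot y=0$. Hence $\dot y=0$ and $\dot K=0$.

(b) By (H2), $\mathcal N=\{K^*\}$. We first show $G_m(K^*)\succ0$. If $H_m=0$, then $P_m\succeq0$ and $G_m\succeq R_m$. In the other cases, suppose $G_mw=0$ with $w\ne0$. Some $\Delta=wz^\top\ne0$ is admissible. By (B.1) it yields a second best response, contradicting (H1).

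So $G_m(K)\succeq cI$ near $K^*$. By (H3) and compactness, $cI\preceq\Sigma_0(K')\preceq CI$ on $\mathcal K$. With $\Delta=\Psi_m(K)-K_m$, (B.1) gives
$$0\ge-C\|\Delta\|\|E_m(K)\|+c\|\Delta\|^2.$$
Thus $\|\Psi(K)-K\|\le C\max_m\|E_m(K)\|$. Finally, (H2) gives $\|K-K^*\|_*\le(1-\zeta)^{-1}\|\Psi(K)-K\|_*$. ∎

### B.3 Proof of Theorem 2

**The family.** Relabel the players so that $\nu_1=\bar\nu$. Take $n=d_m=1$, $x_0=0$, standard Gaussian $\omega_t$, $a(\vartheta)=\sqrt{1+2\vartheta}$, and
$$x_{t+1}=a(\vartheta)-\vartheta u_t^1+\sum_{m\ge2}u_t^m+\omega_t,\qquad Y_1=\tfrac12u^2-yu,\qquad Y_m=u^2\quad(m\ge2).$$
With $\kappa_m=1/(4M)$ and $\kappa_m'=1$, we have $|L^1|\le\frac12$ on $\mathcal K$. So (H3) holds, and $\mathbb Ex_t^2\le C$ under any rule.

Players $m\ge2$ have the unique best response 0. Against it, player 1's expected stage cost is $(\frac12+\vartheta)u^2-a(\vartheta)u$. This is minimized at $u=(1+2\vartheta)^{-1/2}=a'(\vartheta)$. So the equilibrium is unique, with $K_1^*=[a'(\vartheta),0]$.

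For $m\ge2$ we have $E_m=K_m+O(\|K_m\|^2)$. When $K_{-1}=0$, we have $E_1=(\frac12+\vartheta)(K_1-K_1^*)+O(\|K_1-K_1^*\|^2)$. The Jacobian is block triangular and invertible, so the games are regular.

**The lower bound.** Suppose the set in the theorem is not null. Then, for some $C_1$, the Borel set
$$\Omega=\big\{\vartheta:\ \mathbb P_\vartheta\big(\|K_t-K^*(\vartheta)\|\le C_1(1+t)^{-q}\text{ for all }t\big)\ge0.9\big\}$$
has positive measure. By Steinhaus's theorem, $\Omega-\Omega$ contains a neighborhood of 0. Choose $q'\in(\frac12-\bar\nu,q)$ and put $h=T^{-q'}$. For every large $T$ there is $\vartheta$ with $\vartheta,\vartheta+h\in\Omega$.

Let $\varsigma$ be the first $t$ with $\|K_t-K^*(\vartheta)\|>C_1(1+t)^{-q}$. The drifts under $\vartheta+h$ and $\vartheta$ differ by $h(a'(\vartheta)-u_t^1)+O(h^2)$. For $t<\varsigma$,
$$|u_t^1-a'(\vartheta)|\le C_1(1+t)^{-q}\|\bar x_t\|+\alpha_1(t)|v_t^1|.$$
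Since $q>\bar\nu$, the chain rule for the laws of the history stopped at $T\wedge\varsigma$ gives
$$\mathrm{KL}(\mathbb P_\vartheta\,\|\,\mathbb P_{\vartheta+h})\le C\big(h^2T^{1-2\bar\nu}+h^4T\big).$$
This tends to zero, because $q'>\frac12-\bar\nu\ge\frac14$. By Pinsker's inequality, $\mathbb P_{\vartheta+h}(\varsigma>T)\ge0.8$ for large $T$.

So with $\mathbb P_{\vartheta+h}$-probability at least $0.7$, $K_T$ is within $C_1T^{-q}$ of both equilibria. They are at least $cT^{-q'}$ apart, a contradiction for large $T$. ∎

### B.4 Proof of Proposition 2

Let $K^{(k)}$ be the profile after the $k$-th update of the CGZ algorithm. Let $\Theta_m(K)=(L(K)-B_mK_m,\,B_m)$ be the drift that player $m$ faces. Theorem 1 and Proposition 1 of CGZ imply that, almost surely, $K^{(k)}\to K^*$, the covariance estimates converge to $\Sigma_\omega$, and the drift estimates satisfy
$$\|\hat\Theta_m^{(k)}-\Theta_m(K^{(k-1)})\|=O(\eta_k),\qquad\eta_k=\sqrt k\,\lambda^{-(1/2-\bar\nu)k}.$$

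As in Section B.2, $G_m(K^*)\succ0$. By (B.1), the derivative of $(P_m,p_m)$ in $K_m$ vanishes at $K^*$. The derivative of $E_m$ in $K_m$ is therefore $\Delta\mapsto G_m\Delta$. By the implicit function theorem, each drift near $\Theta_m(K^*)$ has an interior strategy with $E_m=0$ and $G_m\succ0$, depending smoothly on the drift.

By (H3), all admissible strategies stabilize these nearby drifts. Identity (B.1) remains valid for any positive definite noise covariance and any exploration scale, since these only add a constant to the value function. So this strategy is the unique greedy strategy, whatever the covariance, exploration scale and initial state.

It follows that $\|K^{(k)}-\Psi(K^{(k-1)})\|=O(\eta_k)$, and hence
$$\|K^{(k)}-K^*\|_*\le\zeta\|K^{(k-1)}-K^*\|_*+O(\eta_k).$$
Solving this recursion and using $k=\log_\lambda t+O(1)$ gives the claim. ∎

## Appendix C. Proof of Proposition 3

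Write $u_m(x)=g_mx+f_m$ with $g_m=-F_m$. The closed loop is $y(x)=\phi x+l$, where $\phi=s-\beta\sum_mg_m$ and $l=A_0-\beta\sum_mf_m$. Assume $|\phi|<1$ and put $s_m=\phi+\beta g_m$.

**Step 1: Euler equations.** By (7), and by differentiating (6),
$$e_m(x):=2E_m\bar x=(1+\beta)u_m-y+c_m-\rho\beta V_m'(y),\qquad\beta V_m'(x)=s_m(u_m-y+c_m)-\phi\,e_m(x). \tag{C.1}$$
Eliminating $V_m'$ gives
$$e_m-\rho\phi\,e_m\circ y=(1+\beta)u_m-y+c_m-\rho s_m(u_m\circ y-y\circ y+c_m).$$
The map $e\mapsto e-\rho\phi\,e\circ y$ is invertible on affine functions. So both the zeros of $E$ and the invertibility of its Jacobian at those zeros can be read from the system
$$\Xi(g_m,\phi):=(1+\beta)g_m-\phi+\rho\phi(\phi+\beta g_m)(\phi-g_m)=0, \tag{C.2}$$
$$(1+\beta-\rho s_m)f_m=[1-\rho s_m-\rho s_m(\phi-g_m)]\,l-(1-\rho s_m)c_m. \tag{C.3}$$

**Step 2: The gains.** If $\phi=0$, then (C.2) forces all $g_m=0$ and so $s=0$, which is excluded. Thus $\xi_m=g_m/\phi$ is a root of the concave quadratic
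$$(1+\beta)\xi-1+\rho\phi^2(1+\beta\xi)(1-\xi).$$
This is negative at 0 and positive at 1, so one root lies in $(0,1)$ and the other exceeds 1. From $s=\phi(1+\beta\sum_m\xi_m)$ we get $0<\phi<s_m\le s$. A root $\xi_m>1$ would give $(1+\beta)\xi_m-1=\rho\phi s_m(\xi_m-1)<\xi_m-1$, which is impossible.

All gains therefore equal one smooth function $g(\phi)\in(0,\phi)$. The equation $\phi+M\beta g(\phi)=s$ has a solution in $(0,s)$ by the intermediate value theorem.

At any solution, put $d=\phi-g\in(0,\phi)$ and $\bar s=\phi+\beta g\in(0,1)$. Then $\Xi_g=1+\beta+\rho\phi(\beta d-\bar s)>0$, and
$$\Xi_\phi-2\rho\phi\bar sd=-1+\rho\big[d(\bar s+\phi-2\phi\bar s)+\phi\bar s\big]\le-1+\phi^2+2\phi(1-\phi)\bar s<0.$$
Since $\Xi$ is a linear form plus a cubic form, Euler's identity gives $g\Xi_g+\phi\Xi_\phi=2\rho\phi\bar sd$ at a zero. Using $M\beta g=s-\phi$, we obtain
$$g(\Xi_g-M\beta\Xi_\phi)=2\rho\phi\bar sd-s\,\Xi_\phi>0.$$
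So the Jacobian $\Xi_gI-\beta\Xi_\phi\mathbf 1\mathbf 1^\top$ of (C.2) is invertible. Moreover, $\phi+M\beta g(\phi)$ has derivative $1-M\beta\Xi_\phi/\Xi_g>0$ at every solution. The solution is therefore unique, and $0<g<s/(M\beta)$.

**Step 3: The offsets.** System (C.3) is linear in $f$. Its matrix has eigenvalue $1+\beta-\rho\bar s>0$ on $\mathbf 1^\perp$, and on $\mathbf 1$ it has eigenvalue
$$(1+M\beta)(1-\rho\bar s)+\beta(1-\rho\bar sMd).$$
By (C.2), $\beta g=d(1-\rho\phi\bar s)$, so $Md=(s-\phi)/(1-\rho\phi\bar s)<1$. This eigenvalue is therefore positive too. Hence $f$ is unique, and the full Jacobian, which is block triangular, is invertible.

**Step 4: Optimality.** By (C.1), $2\beta P_m=-\bar sd$. So $2G_m=1+2\beta-\rho\beta\bar sd>0$. Lemma 1 and the criterion of Section B.2 complete the proof. ∎

For the two markets of Section 5, $\beta=1.6$, $A_0=32$ and $\bar s\le0.2$. Equation (C.3) then reads $f_m=\eta l-\eta'c_m$ with $\eta,\eta'\in(0,1)$. Thus $0<l\le32+1.6\cdot60=128$, and $|f_m^*|\le128$.
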